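# Knowledge Transfer from Small Clusters under Sparse Heterogeneity: A Threshold at $s+1$ Datapoints and the Optimal Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from a population of interest is often supplemented by data from many small, related groups. Huang, Lee, Dobriban and Hassani studied distributions on $d$ symbols that differ from a common center in at most $s$ entries, with $b$ bits sent per datapoint. They found the minimax rate for transfer from $T$ source clusters of size $n$ to a target cluster of size $\tilde n$. However, their upper bound requires $\tilde n\le n$, and their lower bound leaves open that only the total size $Tn$ matters. Here we determine how far their rate extends. For fixed $s\ge2$ and $b$, and $d\le\tilde n\le d^{O(1)}$, squared error $\tilde O(1/\tilde n)$ is unattainable if $n\le s$, however many sources there are. If $s<n\le\tilde n$, then
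$$T=\tilde\Theta\big(d\,\tilde n/n+(\tilde n/n)^{s+1}\big)$$
sources are necessary and sufficient. The second term is necessary even if the sources send their raw data. The upper bound is attained by a non-interactive method, for which one bit per datapoint is enough.

## 1 Introduction

In federated analytics, a server learns distributions from short messages sent by users. The users come in clusters, such as texts, regions or hospitals, whose distributions are similar but not equal. The model of sparse heterogeneity in [1] assumes that each cluster differs from an unknown central distribution in at most $s$ of the $d$ entries.

One benefit of this model is knowledge transfer. After observing $T$ source clusters of size $n$, the SHIFT method of [1] learns a new cluster of size $\tilde n$ with squared $\ell_2$ error
$$\tilde O\Big(\frac{\max\{2^b,s\}}{2^b\tilde n}+\frac{d}{2^bTn}\Big),\tag{1}$$
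and [1] gives a lower bound of the same form. For fixed $s$ and $b$, formula (1) says that the dimension disappears from the error once $T$ is of order $dr$, where $r=\tilde n/n$.

However, the upper bound assumes $\tilde n\le n$, so every source must be at least as large as the target. This excludes, for example, using many short articles to learn the word frequencies of one book. No such condition appears in the lower bound, and one might expect a better method to remove it.

The difficulty is that a small source can deviate from the center by an amount that is invisible in its own data, yet large compared with the accuracy the target needs. Such deviations need not average out. We show that they can be removed exactly when each source has at least $s+1$ datapoints, and that removing them takes about $r^{s+1}$ sources. Table 1 summarizes the results.

**Table 1.** Number of source clusters for squared error $\tilde O(1/\tilde n)$. Here $s\ge 2$ and $b$ are fixed, $d\le\tilde n\le d^{O(1)}$, and $r=\tilde n/n$.

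| Result | Regime | Source Clusters | Bound Type |
|---|---|---|---|
| SHIFT [1] | $\tilde n\le n$ | $O(1+dr)$ | Upper |
| [1] | any $n$ | $\tilde\Omega(dr)$ | Lower |
| PRISM (Theorem 1) | $s<n\le\tilde n$ | $O(dr+r^{s+1})$ | Upper |
| Corollary 1 | $s<n\le\tilde n$ | $\tilde\Omega(dr+r^{s+1})$ | Lower |
| Theorem 2 | $n\le s$ | no number suffices | Lower |

### 1.1 Contributions

- We prove that (1) cannot be extended to large targets. With too few sources, or with any number of sources of size at most $s$, transfer gains only a constant factor over ignoring the sources. The proof constructs $s$-sparse perturbations inside the simplex that hide the center from all moments of degree at most $s$.
- We propose PRISM (**pr**oduct **i**n**s**truments and **m**odel selection), which works for every $n\ge s+1$. For fixed $s$, its error is (1) plus a dimension-free term $\tilde O(n^{-1}T^{-1/(s+1)})$.
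- For fixed $s$ and $b$, the two bounds identify the smallest usable source size exactly, and the required number of sources up to logarithmic factors.

### 1.2 Related Works

**Learning with heterogeneity.** The closest work is [1], whose model we use unchanged. Sparse heterogeneity is also studied in regression and bandits [2, 3]. The estimators in [1–3] aggregate each coordinate separately with a median or a trimmed mean. The optimality result of [3] assumes a balance condition on the sample sizes, and its transfer result concerns a data-poor target. For one Gaussian coordinate with a constant fraction of shifted means, Kotekal and Gao [4] show that the optimal error decays only logarithmically in the number of observations. Our polynomial decay in $T$ comes from using the sparsity constraint jointly across coordinates.

**Learning from few samples per group.** Thresholds on the group size are known in other models. A mixture of $k$ discrete distributions requires $2k-1$ samples per group [5]. Metalearning halfspaces over a shared $k$-dimensional representation is possible with $k+2$ samples per task but not with $k+1$ [6]. In our model the number of distinct cluster distributions is unbounded, and they need not lie in a common low-dimensional subspace. Moment matching is a standard route to lower bounds for mixtures (see, e.g., [7]). The new step here is to match joint moments under exact sparsity and the simplex constraint.

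**Estimating distributions under communication constraints.** We use uniform hashing as in [1, 8]. Lemma 3 is a version of the information bounds of [9–11], and we include its short proof.

**Instruments and list decoding.** Products of centered observations are classical instrumental variables in errors-in-variables regression [12]. Producing a list from unreliable data and choosing from it with reliable data is the semi-verified approach of [13]. PRISM uses both ideas.

### 1.3 Notations

Let $[d]=\{1,\dots,d\}$, and let $\mathcal P_d$ be the probability simplex in $\mathbb R^d$. The canonical basis vectors are $e_k$, the indicator vector of $I\subseteq[d]$ is $\mathbf 1_I$, and $\|v\|_0$ counts the nonzero entries of $v$. A vector is *zero-sum* if its entries add to zero. We write
$$K=2^b,\qquad N=dTn\tilde n,\qquad L=\ln N,\qquad \mathbb A[f^t]=\frac1T\sum_{t=1}^Tf^t.$$
Constants in $O(\cdot)$ are absolute unless parameters are declared fixed. A tilde also hides logarithmic factors.

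## 2 Problem Setup

Source cluster $t\in[T]$ has $n$ users, each holding one draw from $p^t\in\mathcal P_d$. The target cluster has $\tilde n$ users with draws from $p^{T+1}$. All draws are independent. Every user sends one message of $b\ge1$ bits, and the server knows which cluster it comes from. An encoder may depend on public randomness and, in an interactive method, on earlier messages.

**Model of heterogeneity.** There is an unknown $p^\star\in\mathcal P_d$ with
$$\|p^t-p^\star\|_0\le s\quad\text{for all }t\in[T+1].\tag{2}$$
Two distinct distributions differ in at least two entries, so we assume $2\le s<d$. The minimax transfer risk is
$$\mathcal R=\inf\ \sup\ \mathbb E\|\widehat p-p^{T+1}\|_2^2.$$
The infimum is over all, possibly interactive, methods. The supremum is over all distributions satisfying (2).

## 3 Algorithm

We first recall uniform hashing. User $i$ has a public, uniformly random function $h_i:[d]\to[K]$ and sends $Y_i=h_i(X_i)$. From $n'$ users, the server forms the unbiased *hashed estimate*
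$$\check p_k=\frac1{n'}\sum_{i=1}^{n'}\frac{K\,\mathbb 1\{h_i(k)=Y_i\}-1}{K-1}.$$
Appendix A gives the properties we need.

### 3.1 The PRISM Method

Assume $n\ge s+1$, and set
$$\Lambda=\lceil20L\rceil,\quad B=32s^2,\quad Q=B\Lambda(\Lambda+1),\quad \tau=6\sqrt{L/n},\quad \sigma=8s\tau.$$

**Probes.** Publicly draw $\Lambda$ independent partitions of $[d]$. Each assigns the symbols independently and uniformly to $B$ parts. For $i\in[s]$, draw independent uniform vectors $\xi^{i,1},\dots,\xi^{i,\Lambda}\in\{\pm1\}^d$, and let $\xi^{i,0}$ be the all-ones vector.

A *probe* is obtained from some $\xi^{i,l}$ by setting to zero all entries outside one part of one partition. For each $i$, this gives a family $\mathcal U_i$ of $Q$ probes. Probes are identified by their labels, even if two coincide as vectors.

**Encoding.** Split each source cluster into groups $0,1,\dots,s+1$.

- If $n\ge4s$, group $0$ has $\lfloor n/4\rfloor$ users, and each of groups $1,\dots,s$ has $\lfloor n/(4s)\rfloor$.
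- If $n<4s$, group $0$ is empty, and each of groups $1,\dots,s$ has one user.

Group $s+1$ takes the remaining users. Thus groups $1,\dots,s+1$ have at least $n/(8s)$ users each, and group $s+1$ has at least $(n-s)/2$.

Groups $0$ and $s+1$ of cluster $t$ use uniform hashing, which gives estimates $\check p^{t,0}$ and $\check p^t$. Group $i\in[s]$ is publicly assigned an independent uniform probe $U_i^t\in\mathcal U_i$. A user in this group who holds $k$ sends a sign with expectation $[U_i^t]_k$. Let $Z_i^t$ be the average of these signs, so that $\mathbb E[Z_i^t\mid U^t_i]=\langle p^t,U_i^t\rangle$. The target uses uniform hashing, which gives $\check p^{T+1}$.

**Decoding.** The server guesses a small number of unknown quantities, which we call *advice*. It tries every possible advice and lets the target data choose among the results. An advice consists of:

- at most $s$ entries and values for Step 1 below, and at most $3s$ for Step 4;
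- a subset of the partitions and, for each, an *instrument* $(u_1,\dots,u_j)$, where $2\le j\le s$ and the probes $u_i\in\mathcal U_i$ lie on distinct parts of that partition;
- for each instrument, numbers $a_1,\dots,a_j$ and $\tilde F$.

The values and the $a_i$ are multiples of $1/N$ in $[-1,1]$. Each $\tilde F$ has the form $\pm(1+1/N)^g$ with an integer $|g|\le N^4$. Hence there are $\exp(O(sL^2))$ possible advices. An entry is *free* for an instrument if it lies outside the instrument's $j$ parts.

**Algorithm 1 (PRISM).**

*Stage I: List building.* For every advice, do the following.

1. If $n<4s$, set the pilot $q=0$ and the offsets $o^t=0$. Otherwise, obtain $q$ from $\check p^{1,0}$ by overwriting the advised entries. Put $o^t_k=\check p_k^{t,0}-q_k$ if this exceeds $2\tau$ in absolute value, and $o_k^t=0$ if not. If $o^t\ne0$, adjust its first nonzero entry to make $o^t$ zero-sum.
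2. For each advised instrument, compute
$$G=Q^j\,\mathbb A\Big[(\check p^t-o^t-q)\prod_{i=1}^j\mathbb 1\{U_i^t=u_i\}\big(Z_i^t-\langle o^t,u_i\rangle-a_i\big)\Big],$$
$$y=q+G/\tilde F,\qquad \varepsilon=21\sqrt{L/T}\;Q^j(3\sigma)^{j+1}/|\tilde F|.$$
3. Let $\bar x=\mathbb A[\check p^t-o^t]$. For each $k$, take the first instrument for which $k$ is free, and let $x_k$ be the projection of $\bar x_k$ onto $[y_k-\varepsilon,y_k+\varepsilon]$. If there is no such instrument, let $x_k=\bar x_k$.
4. Overwrite the advised entries of $x$, project onto $\mathcal P_d$, and add the result to a list $\mathcal L$.

*Stage II: Selection.* Output an element $\widehat p\in\mathcal L$ closest to $\check p^{T+1}$ in $\ell_2$.

### 3.2 Error Bound for PRISM

**Theorem 1.** *Suppose $n\ge s+1$ and $\tilde n\ge s^2$. For all $T\ge1$, $b\ge1$ and all distributions satisfying (2), PRISM achieves*
$$\mathbb E\|\widehat p-p^{T+1}\|_2^2=O\Big(L^4\,\frac{\max\{2^b,s\}}{2^b\tilde n}+\frac{d}{2^bT(n-s)}+\frac{s^9L^6}{n\,T^{1/(s+1)}}\Big).$$

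The first two terms are those of (1), up to logarithms and the replacement of $n$ by $n-s$. The third is the cost of small sources. For fixed $s$, it is $\tilde O(1/\tilde n)$ once $T\ge(\tilde n/n)^{s+1}$.

#### 3.2.1 Highlights of Theoretical Analysis

Step 1 subtracts the deviations that are large enough to be seen. The remaining deviations $w^t=p^t-o^t-p^\star$ are small, $s$-sparse and zero-sum. Give cluster $t$ the weight
$$\omega^t=\prod_{i=1}^j\langle w^t,u_i\rangle.$$
If $j=s$ and $\omega^t\ne0$, then $w^t$ has a nonzero entry in each of $s$ distinct parts. It therefore vanishes on every free entry, and the weighted mean of the clusters has no bias there. Estimating this mean takes $s$ users for the weight and one for the entry, which explains the threshold $s+1$.

The weights may cancel, so the instrument has to be chosen with care. The next lemma, proved in Appendix C, does this greedily. Whenever the weighted mean is biased, the bias itself supplies a new probe that keeps the average weight away from zero.

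**Lemma 1.** *Fix $\gamma>0$ and $s$-sparse zero-sum vectors $w^1,\dots,w^T$ with $\rho^2:=\mathbb A\|w^t\|_2^2>0$. With probability $1-O(1/N)$ over the partitions and sign vectors, there are instruments, at most one per partition, with the following properties. For each instrument, write $F=\mathbb A[\omega^t]$ and $\beta=\mathbb A[\omega^tw^t]/F$.*

1. $|F|\ge\dfrac{\rho^2}{2B^2}(\gamma/2)^{j-2}$.
2. *The sum of $\beta_k^2$ over the free entries is at most $B\gamma^2$.*
3. *Fewer than $2s$ entries are free for none of the instruments.*

The factor $\rho^2$ comes from the zero-sum constraint, and it keeps $d$ out of the third term of Theorem 1. The plain mean $\bar x$ has $\ell_1$ bias of order $\rho$, while the estimate $y$ has $\ell_\infty$ noise of order $\gamma^3/\rho^2$. Step 3 pays only the product of the two, which is of order $\gamma^2$ when $\rho\ge\gamma$. When $\rho<\gamma$, the plain mean already suffices.

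## 4 Lower Bounds

We now show that both the condition $n\ge s+1$ and the exponent $s+1$ are necessary.

**Theorem 2.** *Let $m$ be an integer with $s<m\le d$ and $\tilde n\ge100s^{24}m^4$. Suppose that*
$$n\le s\qquad\text{or}\qquad T\le\Big(\frac{\tilde n}{100s^{24}m^3\,n}\Big)^{s+1}.$$
*Then*
$$\mathcal R\ge\frac{\max\{2^b,m-1\}}{784\cdot2^b\,\tilde n}.$$
*This remains true if the server and all encoders are given the raw source data.*

For $m=d$, the bound has the order of the error of the target's own hashed estimate, so the sources give no improvement in rate. The theorem also allows $s$ to grow. Once $\tilde n/n\ge200s^{24}m^3$, beating the bound takes more than $2^{s+1}$ sources. We have not optimized the powers of $s$.

The main ingredient is the following construction. Let
$$\mathcal H=\Big\{v\in\mathbb R^m:\sum_kv_k=0\Big\},\qquad V_j=\{v\in\mathcal H:\|v\|_1\le1,\ \|v\|_0\le j\}.$$

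**Lemma 2.** *Let $2\le s<m$. For every $\theta=\sum_{k<m}\theta_k(e_k-e_m)$ with $\max_{k<m}|\theta_k|\le1/(8ms^{12})$, there is a probability measure $\pi_\theta$ on $V_s$ such that*
$$\mathbb E_{v\sim\pi_\theta}P(\theta+v)=\mathbb E_{v\sim\pi_0}P(v)$$
*for all polynomials $P$ of degree at most $s$. Moreover, $\pi_0(\{0\})\ge1/2$.*

Thus the center can move in all $m-1$ directions without changing the joint law of any $s$ datapoints from one source. The proofs are in Appendix D.

Combining the two theorems gives the optimal number of sources.

**Corollary 1.** *Fix $s\ge2$ and $b\ge1$. There are $c,C>0$, depending only on $s$ and $b$, such that the following holds whenever $\tilde n\ge\max\{d,n,s^2\}$. Write $r=\tilde n/n$.*

*(a) If $n\ge s+1$ and $T\ge dr+r^{s+1}$, then $\mathcal R\le C\ln^6(\tilde n)/\tilde n$.*

*(b) If $\mathcal R\le A/\tilde n$ for some $1\le A\le cd^{1/4}$, then $n\ge s+1$ and*
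$$T\ge c\big(dr/A^2+(r/A^3)^{s+1}\big).$$

Taking $A$ polylogarithmic gives the new rows of Table 1. For example, let $s=2$, $n=d$ and $\tilde n=d^3$. Formula (1) would suggest that $d^3$ sources suffice, while the correct number is $\tilde\Theta(d^6)$.

## 5 Conclusion and Future Directions

For fixed $s$ and $b$, dimension-free transfer to a large target is possible exactly when the sources have at least $s+1$ datapoints, and it then takes $\tilde\Theta(dr+r^{s+1})$ sources.

Several questions remain open. When $s$ or $b$ grows, our bounds determine the base $r$ of the second term only up to a factor $(s2^bL)^{O(1)}$. They do not give the exact risk when $T$ is below the required number. Finally, PRISM needs to know $s$, and its decoder runs in time $\exp(O(sL^2))$. We do not know whether polynomial time is possible.

## References

[1] X. Huang, D. Lee, E. Dobriban, and H. Hassani. Collaborative learning of discrete distributions under heterogeneity and communication constraints. arXiv:2206.00707, 2022.

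[2] K. Xu and H. Bastani. Learning across bandits in high dimension via robust statistics. arXiv:2112.14233, 2021.

[3] X. Huang, K. Xu, D. Lee, H. Hassani, H. Bastani, and E. Dobriban. Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291, 2023.

[4] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

[5] Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

[6] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[7] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[8] J. Acharya, P. Kairouz, Y. Liu, and Z. Sun. Estimating sparse discrete distributions under local privacy and communication constraints. arXiv:2011.00083, 2020.

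[9] Y. Han, P. Mukherjee, A. Özgür, and T. Weissman. Distributed statistical estimation of high-dimensional and nonparametric distributions. *ISIT*, 2018.

[10] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[11] J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562, 2020.

[12] A. Lewbel. Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R&D. *Econometrica*, 1997.

[13] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

[14] Y. Sarantopoulos. Bounds on the derivatives of polynomials on Banach spaces. *Mathematical Proceedings of the Cambridge Philosophical Society*, 110, 1991.

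# Appendix

## A Properties of Uniform Hashing

**Proposition A.1.** *Let $\check p$ be the hashed estimate from $n'$ draws from $p$.*

1. *Each $\check p_k$ is an average of $n'$ i.i.d. variables in $[-1,1]$ with mean $p_k$, and $\mathbb E\|\check p-p\|_2^2\le(1+2d/K)/n'$.*
2. *Let $\mathcal L$ be a fixed finite set, let $\Gamma=1+\ln|\mathcal L|$, and let $\widehat p\in\mathcal L$ be closest to $\check p$. Then*
$$\mathbb E\|\widehat p-p\|_2^2\le2\min_{x\in\mathcal L}\|x-p\|_2^2+O\Big(\frac1{n'}+\frac{\Gamma}{Kn'}+\frac{\Gamma^2}{n'^2}\Big).$$

*Proof.* Write $\check p=\bar p+\nu$, where $\bar p$ is the empirical distribution. Then $\mathbb E\|\bar p-p\|_2^2\le1/n'$. The vector $\nu$ collects the summands with $k\ne X_i$. Given the data and the messages, these summands are independent over $(i,k)$. They are centered, bounded by one, and have variance $1/(K-1)\le2/K$. This proves the first claim.

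For the second, let $x^0\in\mathcal L$ be closest to $p$. Put $\Delta_0=\|x^0-p\|_2$ and $\Delta=\|\widehat p-p\|_2$. Define
$$S=\|\bar p-p\|_2+\max_{x\in\mathcal L\setminus\{x^0\}}\frac{|\langle\nu,x-x^0\rangle|}{\|x-x^0\|_2},$$
where an empty maximum is zero. Since $\|\widehat p-\check p\|_2\le\|x^0-\check p\|_2$,
$$\Delta^2-\Delta_0^2\le2\langle\check p-p,\widehat p-x^0\rangle\le2S(\Delta+\Delta_0).$$
Hence $\Delta\le\Delta_0+2S$. For a unit vector $u$, Bernstein's inequality gives $|\langle\nu,u\rangle|=O(\sqrt{z/(Kn')}+z/n')$ with probability at least $1-2e^{-z}$. A union bound over $\mathcal L$, followed by integration in $z$, gives the required bound on $\mathbb ES^2$. ∎

## B General Lemmas

We use three known inequalities. For a random variable $X$, write $\|X\|_{L_\ell}=(\mathbb E|X|^\ell)^{1/\ell}$.

**Lemma B.1 (Marcinkiewicz–Zygmund inequality).** *For independent centered $X_t$ and $\ell\ge2$,*
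$$\Big\|\sum_tX_t\Big\|_{L_\ell}\le2\sqrt\ell\,\Big(\sum_t\|X_t\|_{L_\ell}^2\Big)^{1/2}.$$

**Lemma B.2 (Paley–Zygmund inequality).** *For $\xi$ uniform on $\{\pm1\}^d$ and any $v$, we have $\mathbb P(|\langle v,\xi\rangle|\ge\|v\|_2/2)\ge3/16$.*

**Lemma B.3 (Markov's inequality for polynomials; [14]).** *Let $P$ be a real polynomial of degree at most $s$ on a finite-dimensional normed space, with $|P|\le1$ on the unit ball. Then the directional derivatives satisfy $|\partial_uP(v)|\le s^2\|u\|$ whenever $\|v\|\le1$.*

## C Upper Bound

### C.1 Proof of Lemma 1

Call a partition *good* if $\mathbb A\sum_I\langle w^t,\mathbf 1_I\rangle^2\ge\rho^2/2$, where $I$ runs over its parts. If the nonzero entries of $w^t$ lie in distinct parts, the inner sum equals $\|w^t\|_2^2$. For each $t$, this fails with probability at most $\binom s2/B\le1/64$. By Markov's inequality, the clusters for which it fails carry more than half of $\rho^2$ with probability at most $1/32$. Therefore more than half of the partitions are good, except with probability $2^\Lambda32^{-\Lambda/2}\le2^{-\Lambda}$.

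We build one instrument for each good partition. As each $w^t$ is zero-sum,
$$\sum_{I\ne I'}\mathbb A\big[\langle w^t,\mathbf 1_I\rangle\langle w^t,\mathbf 1_{I'}\rangle\big]=-\mathbb A\sum_I\langle w^t,\mathbf 1_I\rangle^2\le-\rho^2/2.$$
So some pair $u_1=\mathbf 1_I$, $u_2=\mathbf 1_{I'}$ satisfies property 1 with $j=2$.

Suppose $u_1,\dots,u_j$ satisfy property 1, with associated $F$ and $\beta$. If every unused part $I$ has $\sum_{k\in I}\beta_k^2\le\gamma^2$, stop. Property 2 then holds. We always stop if $j=s$, because in that case $\omega^tw^t_k=0$ for all $t$ and all free $k$.

Otherwise, take the first unused part $I$ that violates the condition. Both $\beta$ and $I$ are independent of $\xi^{j+1,1},\dots,\xi^{j+1,\Lambda}$. By Lemma B.2, except with probability $(13/16)^\Lambda\le N^{-4}$, some probe $u_{j+1}\in\mathcal U_{j+1}$ on $I$ has $|\langle\beta,u_{j+1}\rangle|\ge\gamma/2$. Appending it replaces $F$ by
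$$\mathbb A[\omega^t\langle w^t,u_{j+1}\rangle]=F\langle\beta,u_{j+1}\rangle,$$
so property 1 is preserved. There are at most $s\Lambda$ such steps in total.

It remains to prove property 3. A fixed set of $2s$ entries meets at most $s$ parts of a random partition with probability at most
$$\binom Bs(s/B)^{2s}\le(es/B)^s\le16^{-s}.$$
The probability that some set of $2s$ entries does so in at least half of the partitions is at most $d^{2s}2^\Lambda4^{-s\Lambda}\le1/N$. But any $2s$ entries that are free for no instrument meet at most $s$ parts of every good partition. Since the good partitions form a majority, property 3 follows. ∎

### C.2 Proof of Theorem 1

Put
$$\gamma=6Q\sigma\,T^{-1/(2s+2)}.$$
We exhibit an advice whose list element is close to $p^{T+1}$. This advice may depend on the true distributions and on the source data, since the server tries them all.

**The offsets.** We claim that, with probability at least $1-2/N$, some advice in Step 1 gives
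$$\|q-p^\star\|_\infty\le\sigma,\qquad w^t:=p^t-o^t-p^\star\text{ is zero-sum},\qquad\|w^t\|_0\le s,\qquad\|w^t\|_1\le\sigma\tag{3}$$
for all $t\in[T]$. If $n<4s$, this holds because $\sigma\ge2$.

Otherwise, group $0$ has at least $n/8$ users. Hoeffding's inequality gives $\max_t\|\check p^{t,0}-p^t\|_\infty\le\tau$ with the stated probability. Overwrite the entries where $p^1\ne p^\star$ by the rounded entries of $p^\star$. Then $\|q-p^\star\|_\infty\le\tau$.

Consequently, $o^t$ is supported within the support of $p^t-p^\star$. Before the adjustment, every entry of $p^t-p^\star-o^t$ is at most $4\tau$ in absolute value, so this vector has $\ell_1$ norm at most $4s\tau$. Since $p^t-p^\star$ is zero-sum, the adjustment also has size at most $4s\tau$. This proves (3).

Condition on the data and hash functions of the groups $0$, and suppose that (3) holds. Let $\bar w=\mathbb A[w^t]$ and $\rho^2=\mathbb A\|w^t\|_2^2$. Then
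$$\bar x=p^\star+\bar w+\zeta,\qquad\|\bar w\|_2\le\rho,\qquad\|\bar w\|_1\le\sqrt s\,\rho,$$
where $\zeta=\mathbb A[\check p^t-p^t]$. By Proposition A.1,
$$\mathbb E\|\zeta\|_2^2\le\frac{2(1+2d/K)}{T(n-s)}.\tag{4}$$

If $\rho<\gamma$, we advise no instruments. Then $x=\bar x$ and $\|x-p^\star\|_2^2\le2\gamma^2+2\|\zeta\|_2^2$, so (7) below holds with no entries excluded. We now treat the case $\rho\ge\gamma$.

**The instrumented estimates.** Condition also on partitions and sign vectors for which the conclusion of Lemma 1 holds, and advise its instruments. For each one, choose $a_i$ within $1/N\le\sigma/\sqrt T$ of $\langle p^\star,u_i\rangle$, and choose $\tilde F$ with $|\tilde F/F-1|\le1/N$. Such an $\tilde F$ is available because $N^{-s}\le|F|\le N^{3s}$. Here the lower bound follows from Lemma 1 and $\gamma/2\ge B/N$, and the upper bound from $|F|\le\sigma^j$.

Fix an instrument and an entry $k$. Put $\Theta=Q^j(3\sigma)^{j+1}$ and $\delta_i=\langle p^\star,u_i\rangle-a_i$. The groups of a cluster are independent, so
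$$\mathbb EG_k=\mathbb A\Big[(w^t_k+p_k^\star-q_k)\prod_{i\le j}\big(\langle w^t,u_i\rangle+\delta_i\big)\Big].$$
By (3), deleting the $\delta_i$ changes this by at most $j(2\sigma)^{j+1}/\sqrt T$. The result is $F(\beta_k+p_k^\star-q_k)$, which has absolute value at most $2\sigma^{j+1}$. Replacing $F$ by $\tilde F$ therefore gives
$$|\mathbb EG_k-\tilde F(\beta_k+p_k^\star-q_k)|\le2\Theta/\sqrt T.$$

Take $\ell=3L$. By Lemma B.1, the centered average of any one of groups $1,\dots,s+1$ has $L_\ell$ norm at most $4\sqrt{8s\ell/n}\le\sigma$. Given $U_i^t=u_i$ for $i\le j$, each of the $j+1$ independent factors in the $t$-th summand of $G_k$ has mean at most $2\sigma$ in absolute value. Each factor thus has $L_\ell$ norm at most $3\sigma$, and the summand, including the factor $Q^j$, has $L_\ell$ norm at most $\Theta$.

Applying Lemma B.1 across clusters gives $\|G_k-\mathbb EG_k\|_{L_\ell}\le4\Theta\sqrt{\ell/T}$. By Markov's inequality, $|G_k-\mathbb EG_k|\le19\Theta\sqrt{L/T}$ except with probability $e^{-\ell}=N^{-3}$. Hence, with probability $1-O(1/N)$,
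$$|y_k-p_k^\star-\beta_k|\le\varepsilon\quad\text{for all instruments and all }k.\tag{5}$$

By property 1 of Lemma 1,
$$\varepsilon=O\Big(\frac{\sqrt L\,B^2}{Q}\cdot\frac{\gamma^3}{\rho^2}\cdot\frac{(6Q\sigma/\gamma)^{j+1}}{\sqrt T}\Big)=O\Big(\frac{B\gamma^3}{\rho^2}\Big).\tag{6}$$
The last step uses $Q\ge B\sqrt L$ and $(6Q\sigma/\gamma)^{j+1}=T^{(j+1)/(2s+2)}\le\sqrt T$.

**Combining the two estimates.** Let $E$ be the set of entries that are free for some instrument. For $k\in E$, let $\beta_k$ and $\varepsilon_k$ refer to the instrument used in Step 3. By (5), the projection interval contains $p_k^\star+\beta_k$. Hence
$$|x_k-p_k^\star-\beta_k|\le\min\{2\varepsilon_k,|\bar w_k+\zeta_k-\beta_k|\},$$
and so
$$|x_k-p_k^\star|\le\min\{2\varepsilon_k,|\bar w_k|\}+|\zeta_k|+2|\beta_k|.$$
By (6), the squares of the first terms add up to at most
$$2\max_k\varepsilon_k\,\|\bar w\|_1=O(B\sqrt s\,\gamma^3/\rho)=O(B\sqrt s\,\gamma^2).$$
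By property 2 of Lemma 1, $\sum_{k\in E}\beta_k^2\le\Lambda B\gamma^2$. Therefore
$$\sum_{k\in E}(x_k-p_k^\star)^2=O\big(\|\zeta\|_2^2+s^3L\gamma^2\big).\tag{7}$$

**Selection.** At most $3s$ entries lie outside $E$ or have $p_k^{T+1}\ne p_k^\star$. In Step 4, overwrite them by the rounded entries of $p^{T+1}$, which adds at most $3s/N^2$ to the squared error. Projection onto $\mathcal P_d$ does not increase the distance to $p^{T+1}$.

The exceptional events have total probability $O(1/N)$, and on them every list element has squared error at most $2$. Since $\gamma^2=O(s^6L^5n^{-1}T^{-1/(s+1)})$, (4) and (7) yield
$$\mathbb E\min_{x\in\mathcal L}\|x-p^{T+1}\|_2^2=O\Big(\frac1N+\frac d{KT(n-s)}+\frac{s^9L^6}{nT^{1/(s+1)}}\Big).$$
Here the term $1/(T(n-s))\le(s+1)/(Tn)$ from (4) has been absorbed into the last term.

The list is independent of $\check p^{T+1}$, and $\ln|\mathcal L|=O(sL^2)$. By Proposition A.1, selection doubles this error and adds
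$$O\Big(\frac1{\tilde n}+\frac{sL^2}{K\tilde n}+\frac{s^2L^4}{\tilde n^2}\Big).$$
As $\tilde n\ge s^2$, the theorem follows. ∎

## D Lower Bounds

### D.1 Proof of Lemma 2

Let $\mathcal F$ be the space of polynomial functions on $\mathcal H$ of degree at most $s$. Define
$$M_j(P)=\max_{V_j}|P|,\qquad\|P\|_*=\max_{0\le j\le s}s^{-5j}M_j(P),\qquad\phi(v)=s^{5\|v\|_0}.$$

**Extending a bound beyond $V_s$.** We claim that
$$M_j(P)\le s^{5j}\|P\|_*\quad\text{for all }P\in\mathcal F\text{ and }j\le s+2.\tag{8}$$
For $j\le s$, this is the definition. Let $j\in\{s+1,s+2\}$, and assume (8) for smaller indices. It is enough to bound $|P(v)|$ for $v\in V_j$ whose support $S$ has size exactly $j$.

Since $j\ge3$, two nonzero entries $v_{k_1},v_{k_2}$ have the same sign. Put $u=(e_{k_1}-e_{k_2})/2$. Consider the segment through $v$ in direction $u$ on which these two entries keep their sign. It lies in $V_j$, its endpoints lie in $V_{j-1}$, and its parameter length is $2|v_{k_1}+v_{k_2}|\le1$. Linear interpolation gives
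$$|P(v)|\le M_{j-1}(P)+\tfrac18\max_{v'}|\partial_u^2P(v')|,$$
where $v'$ runs over the segment.

For $J\subseteq S\setminus\{k_1,k_2\}$, let $v'_J=v'+\sum_{k\in J}v_k(e_{k_2}-e_k)$. The polynomial $\partial_u^2P$ has degree at most $s-2<j-2$. Its finite differences of order $j-2$ therefore vanish:
$$\sum_J(-1)^{|J|}\,\partial_u^2P(v'_J)=0.$$
Both $v'_J$ and $u$ lie in the $\ell_1$ unit ball of the zero-sum vectors supported on $S\setminus J$. Applying Lemma B.3 twice in that space gives $|\partial_u^2P(v'_J)|\le s^4M_{j-|J|}(P)$. We use this bound for all nonempty $J$ to control the term $J=\emptyset$. By the induction hypothesis,
$$|P(v)|\le s^{5j}\|P\|_*\Big(s^{-5}+\frac{s^4}8\big[(1+s^{-5})^{j-2}-1\big]\Big).$$
Since $j-2\le s$, the square bracket is at most $2s^{-4}$. This proves (8).

**Representing derivatives on $V_s$.** Write $\partial_k=\partial_{e_k-e_m}$. For $v\in V_s$, apply Lemma B.3 to the zero-sum vectors supported on $\operatorname{supp}(v)\cup\{k,m\}$. Together with (8), this gives
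$$|\partial_kP(v)|\le2s^2M_{\|v\|_0+2}(P)\le2s^{12}\phi(v)\|P\|_*.$$

The quantity $\|P\|_*$ is the maximum of the functionals $P\mapsto\pm s^{-5j}P(v')$ over $j\le s$ and $v'\in V_j$. These functionals form a compact subset of the finite-dimensional dual of $\mathcal F$. By separation, every functional bounded by $\|\cdot\|_*$ is a finite convex combination of them. Hence there are signed kernels $D_k(v,v')$ on $V_s$, finitely supported in $v'$, with
$$\sum_{v'}D_k(v,v')P(v')=\partial_kP(v)\quad(P\in\mathcal F),\qquad\sum_{v'}|D_k(v,v')|\,\phi(v')\le2s^{12}\phi(v).$$

**Constructing the measures.** Kernels act on measures from the right. Let $\bar D=\sum_{k<m}|D_k|$ and $\kappa=4ms^{12}$, so that $\bar D\phi\le(\kappa/2)\phi$. With $\delta_0$ the point mass at zero, define the countably supported measure
$$\pi=\sum_{i\ge0}\delta_0(\bar D/\kappa)^i.$$
Since $\phi\ge1$ and $\phi(0)=1$, its total mass is at most $2$. It has mass at least $1$ at zero, and $\pi\bar D\le\kappa\pi$. Let $\pi_0$ be its normalization. Then $\pi_0(\{0\})\ge1/2$ and $\pi_0\bar D\le\kappa\pi_0$.

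Put $D_\theta=\sum_{k<m}\theta_kD_k$. Since $|\theta_k|\le1/(2\kappa)$, we have $|\pi_0D_\theta^i|\le2^{-i}\pi_0$ for all $i$. Therefore
$$\pi_\theta:=\sum_{i=0}^s\frac{(-1)^i}{i!}\,\pi_0D_\theta^i\ \ge\ (2-e^{1/2})\,\pi_0\ \ge\ 0.$$
For $P\in\mathcal F$, we have $D_\theta P=\partial_\theta P$ on $V_s$, and $\partial_\theta P$ again belongs to $\mathcal F$. Taylor's formula now gives
$$\int P\,d\pi_\theta=\int P(v-\theta)\,d\pi_0(v).$$
Taking $P=1$ shows that $\pi_\theta$ is a probability measure. Applying the identity to $P(\theta+\cdot)$ proves the lemma. ∎

### D.2 An Information Bound

For integers $1\le h<d$ and $n'\ge h^2$, put $\alpha=1/(7\sqrt{\min\{K,h\}\,n'})$, so that $\alpha\le1/(4h)$. For $z\in\{0,1\}^h$, define $p_z\in\mathcal P_d$ by $[p_z]_k=1/(4h)+\alpha z_k$ for $k\le h$. The remaining mass, which is at least $1/2$, is placed on symbol $h+1$.

**Lemma 3.** *Suppose $n'$ users hold independent draws from $p_z$ and send $b$ bits each, possibly interactively. Suppose everyone also sees side information that is independent of these draws given $z$, and whose law is within total variation $1/8$ of a law not depending on $z$. If $z$ is uniform, every estimator satisfies*
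$$\mathbb E\|\widehat p-p_z\|_2^2\ge\frac{h\alpha^2}{16}=\frac{\max\{K,h\}}{784Kn'}.$$

*Proof.* First replace the side information by one that does not depend on $z$, and treat it as public randomness. Let $\mathbb P_z$ be the law of the transcript, including this randomness. Let $z^k$ be $z$ with bit $k$ flipped.

For a channel $W$ with $K$ outputs and any $z$,
$$(Wp_z)(y)\ge\frac1{4h}\sum_{k\le h}W(y|k)+\frac12W(y|h+1).$$
Also, $(W(y|k)-W(y|h+1))^2\le W(y|k)^2+W(y|h+1)^2$. Bounding KL divergence by $\chi^2$ divergence gives
$$\sum_{k\le h}\mathrm{KL}(Wp_z\|Wp_{z^k})\le\alpha^2\Big(4h\sum_y\max_{k\le h}W(y|k)+2h\Big)\le6h\min\{K,h\}\alpha^2.$$
By the chain rule, the average over $k$ of $\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^k})$ is at most $6/49\le1/8$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$.

Restoring the true side information increases each distance by at most $1/4$. A pair $(z,z^k)$ at total variation distance $\Delta$ forces an average squared error of at least $(\alpha/2)^2(1-\Delta)/2$ in entry $k$. Averaging over $z$ and summing over $k$ gives the claim. ∎

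### D.3 Proof of Theorem 2

Use the family of Section D.2 with $h=m-1$ and $n'=\tilde n$, and let $p_0$ be its member with $z=0$. Put
$$\lambda=8ms^{12}\alpha,\qquad\theta(z)=(p_z-p_0)/\lambda.$$
Then $\theta(z)$ satisfies the hypothesis of Lemma 2, and $\|\theta(z)\|_1\le1$.

Draw $z$ uniformly and set $p^\star=p^{T+1}=p_z$. Independently for each source, set
$$p^t=p_z+\lambda v^t,\qquad v^t\sim\pi_{\theta(z)}.$$
The assumption $\tilde n\ge100s^{24}m^4$ gives $\lambda\le1/(4m)$. Hence every $p^t$ belongs to $\mathcal P_d$, and (2) holds with probability one. The Bayes risk under this prior is therefore a lower bound on $\mathcal R$.

Let $\mu_z$ be the law of the $n$ raw datapoints of one source given $z$. By Lemma 3, it suffices to prove
$$\mathrm{TV}(\mu_z^{\otimes T},\mu_0^{\otimes T})\le1/8.\tag{9}$$

Given $v^t=v$, the likelihood ratio with respect to $p_0^{\otimes n}$ is
$$\prod_{i=1}^n(1+f(X_i))=\sum_{J\subseteq[n]}\prod_{i\in J}f(X_i),\qquad f(k)=\frac{\lambda[\theta(z)+v]_k}{[p_0]_k}.$$
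The terms with $|J|\le s$ form a polynomial of degree at most $s$ in $\theta(z)+v$. By Lemma 2, their average over $v$ does not depend on $z$. If $n\le s$, there are no other terms, so $\mu_z=\mu_0$ and (9) holds for every $T$.

Now let $n>s$. Under $p_0$, the function $f$ has mean zero, and
$$n\,\mathbb Ef^2\le n\cdot4m\cdot(2\lambda)^2\le\eta:=21s^{24}m^3n/\tilde n.$$
The assumption on $T$ gives $1\le T\le(4\eta)^{-(s+1)}$, and in particular $\eta\le1$. The products indexed by different $J$ are orthogonal in $L_2(p_0^{\otimes n})$. So, for every $v$, the sum of the terms with $|J|>s$ has squared norm at most
$$\sum_{l>s}\frac{\eta^l}{l!}\le\frac{\eta^{s+1}}4.$$
Averaging over $v$ and using the triangle inequality, we see that $(\mu_z-\mu_0)/p_0^{\otimes n}$ has squared norm at most $\eta^{s+1}$.

Since $\pi_0(\{0\})\ge1/2$, we have $\mu_0\ge p_0^{\otimes n}/2$. Thus
$$\mathrm{KL}(\mu_z\|\mu_0)\le\chi^2(\mu_z\|\mu_0)\le2\eta^{s+1}.$$
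By Pinsker's inequality, the left side of (9) is at most $\sqrt{T\eta^{s+1}}\le2^{-(s+1)}\le1/8$. ∎

### D.4 Proof of Corollary 1

In this proof, constants may depend on $s$ and $b$.

For (a), keep only $\lceil dr+r^{s+1}\rceil$ sources, so that $L=O(\ln\tilde n)$. Since $n-s\ge n/(s+1)$, each term in Theorem 1 is $O(\ln^6(\tilde n)/\tilde n)$.

For (b), take $m=\max\{s+1,\lceil800KA\rceil+1\}$, which is $O(A)$. If $c$ is small enough, then $100s^{24}m^4\le d\le\tilde n$. The conclusion of Theorem 2 for this $m$ contradicts $\mathcal R\le A/\tilde n$. Hence $n\ge s+1$ and
$$T>\Big(\frac r{100s^{24}m^3}\Big)^{s+1}=\Omega\big((r/A^3)^{s+1}\big).$$

Next, let all clusters have the same distribution. Apply Lemma 3 without side information, with $n'=Tn+\tilde n$ and $h=\min\{d-1,\lfloor\sqrt{n'}\rfloor\}$. This gives $A/\tilde n\ge h/(784Kn')$. Using $\tilde n\ge d$, we obtain
$$Tn+\tilde n=\Omega\big(\min\{d\tilde n/A,\ \tilde n^2/A^2\}\big)=\Omega(d\tilde n/A^2).$$
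Since $d/A^2\ge c^{-4}$, this lower bound exceeds $2\tilde n$ when $c$ is small enough. Therefore $T=\Omega(dr/A^2)$. Combining the two bounds on $T$ proves (b). ∎
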